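\documentclass[aps,pra,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\dL}{\partial_{l,k}\mathcal{L}}

\begin{document}

\title{An Elementary Proof of Barren Plateaus in Quantum Denoising Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum diffusion models generate quantum states by gradually removing noise from random inputs. Cao, Zhang, Tao, and Su recently stated that exact and approximate Haar-random inputs cause a barren plateau in the quantum denoising diffusion probabilistic model. We give a short proof that treats both cases together and uses no integration formula on the unitary group. Each term of the gradient depends on just two amplitudes of the input, whose product is small by symmetry and normalization. The original theorem cannot be proved exactly as printed, because the factor $|\mathcal{S}|^{-4}$ in its variance bounds is incorrect, where $|\mathcal{S}|$ is the sample size. We give a two-qubit counterexample and prove the theorem with the optimal factor $|\mathcal{S}|^{-1}$, the same decay in the number of qubits, and a smaller constant. We also determine exactly the sample sizes and dimensions for which the printed bounds hold.
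\end{abstract}

\maketitle

\section{Introduction}

Many approaches to quantum machine learning train a parameterized quantum circuit (PQC) with a classical optimizer~\cite{VQA}. They can fail on large systems because of a barren plateau (BP), in which the gradient of the loss concentrates at zero exponentially fast in the number of qubits. McClean \textit{et al.}~\cite{McClean} established this effect for random circuits. Later work connected it to global cost functions~\cite{Cerezo}, to closeness to a 2-design~\cite{Holmes}, and to highly entangled or random input data~\cite{Thanasilp,Curse}.

Random inputs are built into the quantum denoising diffusion probabilistic model (QuDDPM)~\cite{QuDDPM}, whose backward process starts from Haar-random states. Cao \textit{et al.}~\cite{Cao} identified these inputs as a source of BPs in QuDDPM. Their main result, Theorem~III.3 of Ref.~\cite{Cao}, concerns the mean and variance of the gradient for exact and approximate Haar inputs. A more recent variant of the model starts from partially scrambled states instead~\cite{Mo}.

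There are two established routes to such a bound. The first, taken in Refs.~\cite{McClean,Cao}, expands the squared gradient in matrix elements and applies the fourth-order Weingarten formula. The second is the shortest that we know of; see Ref.~\cite{Qi} for a recent use of the method. It writes the gradient as the expectation value of a commutator and applies the identity
\begin{equation}\label{eq:swap}
\E\big[\proj{\phi}^{\otimes2}\big]=\frac{I+\mathrm{SWAP}}{N(N+1)}
\end{equation}
for a Haar-random state in dimension $N$. This identity is obtained from representation theory or from a computation of all fourth moments~\cite{HiaiPetz,Wilde}. One must then bound the Hilbert--Schmidt norm of the commutator and, for approximate inputs, its operator norm.

In this work, we show that no fourth moment has to be evaluated. Because the targets are pure states, each term of the gradient is a multiple of $\im(z_1\bar z_2)$, where $z_1,z_2$ are two amplitudes of the input in a suitable basis. A sign flip shows that the Haar mean of this term vanishes. Its mean square is small because all $N(N-1)$ ordered pairs of amplitudes have the same distribution and the state has norm one. The reduction to two amplitudes uses a decomposition associated with Aharonov and Vaidman~\cite{AV}, and the two symmetries are standard. Our contribution is to observe that these facts suffice, including for approximate inputs.

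Furthermore, we show that the variance bounds of Ref.~\cite{Cao} are false as printed, owing to an incorrect power of the sample size. We therefore prove a corrected statement and show that its power is optimal. The correction leaves the exponential decay in the number of qubits unchanged.

\section{Overview of Q\NoCaseChange{u}DDPM}

QuDDPM scrambles a set of training states in a forward process and trains a sequence of PQCs to reverse the scrambling one step at a time. The theorem concerns a single training cycle, so we omit the time index.

\subsection{Structure of a training cycle}

Let $n_{data}\ge1$ be the number of data qubits and let $N=2^{n_{data}}$. We write $m=|\mathcal{S}|$ for the sample size. A cycle involves the following objects:
\begin{itemize}
\item $\ket{\psi_1},\dots,\ket{\psi_m}$: the target states, which are fixed and arbitrary.
\item $\ket{\phi_1},\dots,\ket{\phi_m}$: the input states $\ket{\phi_i}=U_i\ket{0}$, with the unitaries $U_i$ drawn independently from one ensemble.
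\item $\tilde U(\bm\theta)$: the unitary that the PQC applies to the data qubits.
\end{itemize}
This is the setting of Eqs.~(5) and (6) and Appendix~E of Ref.~\cite{Cao}. Means and variances are taken over the inputs, at any fixed value of $\bm\theta$.

\subsection{PQC ansatz and gradient of the loss}

The circuit consists of fixed gates and single-qubit Pauli rotations. Cutting it at the layer that contains the angle $\theta_{l,k}$ gives
\begin{equation}
\tilde U=BC,\qquad \partial_{l,k}\tilde U=-\frac{\ii}{2}BKC.
\end{equation}
Here $B$ and $C$ are unitary and $K$ is unitarily conjugate to a Pauli operator. Thus $K=K^\dagger$, $K^2=I$, and $\Tr K=0$.

The loss is the maximum mean discrepancy between outputs and targets, with the fidelity as kernel. A unitary preserves the overlaps among the inputs, so
\begin{equation}
\mathcal{L}=\mathrm{const}-\frac{2}{m^2}\sum_{i,j}|\langle\psi_j|\tilde U|\phi_i\rangle|^2,
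\end{equation}
where the first term does not depend on $\bm\theta$. Differentiation yields
\begin{gather}
\dL=\frac{1}{m^2}\sum_{i,j}f_j(\phi_i),\label{eq:grad}\\
f_j(\phi)=\ii\,\langle\psi_j|B\,[K,C\proj{\phi}C^\dagger]\,B^\dagger|\psi_j\rangle.\label{eq:f}
\end{gather}
This is the expression studied in Ref.~\cite{Cao}. We denote it by $\dL_H$ for Haar inputs and by $\dL_A$ for approximate Haar inputs. The corresponding averages are $\E_H$ and $\E_A$.

\subsection{Approximate Haar inputs}

Reference~\cite{Cao} describes $\varepsilon$ as a trace-distance error and $\zeta$ as an error in the fourth-order moments, related to a diamond norm. We make these descriptions precise as follows:
\begin{gather}
\varepsilon=\|\Delta\|_1,\qquad \Delta=\E_A\proj{\phi}-\E_H\proj{\phi},\label{eq:eps}\\
\zeta=\sup_{e\perp e'}\Big|(\E_A-\E_H)\,|\langle e|\phi\rangle|^2|\langle e'|\phi\rangle|^2\Big|.\label{eq:zeta}
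\end{gather}
The trace norm carries no factor $1/2$, and the supremum runs over orthonormal pairs.

The difference in Eq.~\eqref{eq:zeta} compares two probabilities of the outcome $\ket{e}\otimes\ket{e'}$. Hence $\zeta$ is at most the trace distance between $\E_A[\proj{\phi}^{\otimes2}]$ and $\E_H[\proj{\phi}^{\otimes2}]$, and at most the diamond distance between the two 2-fold twirling channels. Our upper bounds therefore also hold with either distance in place of $\zeta$. Appendix~\ref{ap:errors} shows that comparing moments entry by entry in the computational basis alone would not be enough.

\section{The barren plateau phenomenon in Q\NoCaseChange{u}DDPM}

In the notation above, the theorem of Ref.~\cite{Cao} asserts that $\langle\dL_H\rangle=0$, that $\langle\dL_A\rangle=\varepsilon$, and that
\begin{gather}
\Var(\dL_H)\le\frac{8}{m^4(N^2-1)},\label{eq:printedH}\\
\Var(\dL_A)\le\frac{8}{m^4(N^2-1)}+4\zeta.\label{eq:printedA}
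\end{gather}
The assertion about $\langle\dL_A\rangle$ must be read as a bound. Indeed, if the targets are eigenvectors of $BKB^\dagger$, then the gradient vanishes for all inputs, whatever the value of $\varepsilon$. Section~\ref{sec:opt} shows that $m^4$ must be replaced by $m$.

We use two lemmas, whose proofs take a few lines each and appear in Appendices~\ref{ap:lem1} and~\ref{ap:lem2}. Given orthonormal vectors $\ket{e_a}$, we write $z_a=\langle e_a|\phi\rangle$.

\begin{lem}\label{lem:1}
For each $j$ there are orthonormal vectors $\ket{e_1},\ket{e_2}$ and a number $s\in[0,1]$ such that, for every state $\ket{\phi}$,
\begin{equation}
f_j(\phi)=2s\,\im(z_1\bar z_2).
\end{equation}
\end{lem}

\begin{lem}\label{lem:2}
For any orthonormal vectors $\ket{e_1},\ket{e_2}$,
\begin{equation}
\E_H[z_1\bar z_2]=0,\qquad \E_H|z_1z_2|^2\le\frac{1}{N(N-1)}.
\end{equation}
\end{lem}

The main theorem follows directly.

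\begin{thm}\label{thm:bp}
For every circuit, every set of targets, and every input ensemble with errors $\varepsilon$ and $\zeta$,
\begin{gather}
\langle\dL_H\rangle=0,\\
\Var(\dL_H)\le\frac{6}{|\mathcal{S}|\,(2^{2n_{data}}-1)},\\
|\langle\dL_A\rangle|\le\varepsilon,\label{eq:meanA}\\
\Var(\dL_A)\le\frac{6}{|\mathcal{S}|\,(2^{2n_{data}}-1)}+\frac{4\zeta}{|\mathcal{S}|}.\label{eq:varA}
\end{gather}
\end{thm}

\begin{proof}
The Haar ensemble is the case $\varepsilon=\zeta=0$, so it suffices to prove the last two lines.

\textbf{Mean:} By Lemma~\ref{lem:1}, $f_j(\phi)=s\langle\phi|Y|\phi\rangle$, where $Y=\ii|e_1\rangle\langle e_2|-\ii|e_2\rangle\langle e_1|$ has operator norm one. By Lemma~\ref{lem:2}, $\E_Hf_j=0$. Hence
\begin{equation}
|\E_Af_j|=s\,|\Tr(Y\Delta)|\le\varepsilon,
\end{equation}
and averaging over $i$ and $j$ gives Eq.~\eqref{eq:meanA}.

\textbf{Variance:} The two lemmas and Eq.~\eqref{eq:zeta} give
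\begin{equation}
\E_Af_j^2\le4\,\E_A|z_1z_2|^2\le\frac{4}{N(N-1)}+4\zeta.
\end{equation}
The gradient is the average of $m$ independent copies of $h=\frac1m\sum_jf_j$, and $h^2\le\frac1m\sum_jf_j^2$ by convexity. Therefore
\begin{equation}\label{eq:avg}
\Var(\dL_A)=\frac{\Var h}{m}\le\frac1m\max_j\E_Af_j^2.
\end{equation}
Since $4/N\le6/(N+1)$ for $N\ge2$, Eq.~\eqref{eq:varA} follows.
\end{proof}

Thus Haar inputs give a gradient with mean zero and variance $O(4^{-n_{data}})$, at every depth and for all angles. The BP persists for approximate inputs whenever $\varepsilon$ and $\zeta$ are exponentially small. Nothing in the next section is needed for this conclusion.

\section{Optimal dependence on the sample size}\label{sec:opt}

It remains to justify the change from $m^4$ to $m$. This requires a lower bound, so we compute the variance exactly.

\subsection{Exact variance}

\begin{thm}\label{thm:exact}
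Fix any circuit and any angles, and let $\sigma=\frac1m\sum_jB^\dagger\proj{\psi_j}B$. Then
\begin{equation}\label{eq:exact}
\Var(\dL_H)=\frac{2\Tr\sigma^2-2\Tr(\sigma K\sigma K)}{mN(N+1)}.
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(a)] The maximum of Eq.~\eqref{eq:exact} over all targets is $2/[mN(N+1)]$.
\item[(b)] Its average over independent Haar-random targets is $2/[m^2(N+1)^2]$.
\item[(c)] Each of Eqs.~\eqref{eq:printedH} and~\eqref{eq:printedA} holds for all targets and input ensembles if and only if $m=1$ or $m=N=2$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{ap:exact}. Equation~\eqref{eq:exact} is a standard consequence of the fourth moments of a Haar-random state. For $m=1$, its large-$N$ form is the first case of Eq.~(7) in the preprint of Ref.~\cite{McClean}. Part (a) shows that the Haar bound in Theorem~\ref{thm:bp} has the optimal order in both $m$ and $N$.

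\subsection{Distinctions from the printed bounds}

For an explicit counterexample, take two qubits, $m=2$, $B=C=I$, $K=X\otimes I$, and both targets equal to $\ket{00}$. Equation~\eqref{eq:exact} gives
\begin{equation}
\Var(\dL_H)=\frac1{20}>\frac1{30}=\frac{8}{m^4(N^2-1)}.
\end{equation}
By continuity, the violation persists if the two targets are made slightly different. It also occurs for random targets: the value in part (b) exceeds the bound~\eqref{eq:printedH} for every circuit once $n_{data}\ge2$ and $m\ge3$.

The discrepancy arises in Appendix~E of Ref.~\cite{Cao}, where a sum over three sample indices is bounded by the estimate for one summand. Restoring the $m^3$ summands turns the bound into $8/[m(N^2-1)]$, which Theorem~\ref{thm:bp} implies. Restoring them would not by itself complete that argument, since Lemma~III.2 of Ref.~\cite{Cao} also needs amendment. When its four fixed matrices are the identity, the expectation that it bounds by $2/(N^2-1)$ equals one.

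\section{Conclusion and Discussion}

We have derived the BP bounds for QuDDPM from a two-amplitude formula for the gradient, a sign flip, and a count of pairs. One argument covers exact and approximate Haar inputs. The result has the decay in the number of qubits claimed in Ref.~\cite{Cao}. Its dependence on the sample size is weaker than the printed one and is the best possible.

Like the original theorem, ours concerns the gradient in Eq.~\eqref{eq:grad}, in which the circuit acts unitarily on the data qubits. If the data are entangled with ancillas that are then measured, the overlaps among the outputs can depend on the angles, and Eq.~\eqref{eq:grad} need not hold. That setting calls for a separate analysis.

\clearpage
\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:1}}\label{ap:lem1}

Put $\ket{e_1}=C^\dagger B^\dagger\ket{\psi_j}$ and $G=C^\dagger KC$. Since $G$ is Hermitian and has norm one, we can write
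\begin{equation}
G\ket{e_1}=c\ket{e_1}+s\ket{e_2}
\end{equation}
with $c$ real, $0\le s\le1$, and $\ket{e_2}$ a unit vector orthogonal to $\ket{e_1}$. Equation~\eqref{eq:f} becomes
\begin{equation}
f_j(\phi)=\ii\,\langle e_1|\,[G,\proj{\phi}]\,|e_1\rangle
=2\im\big(\langle e_1|\phi\rangle\langle\phi|G|e_1\rangle\big)
=2\im\big(c|z_1|^2+s\,z_1\bar z_2\big)
=2s\,\im(z_1\bar z_2).
\end{equation}

\section{Proof of Lemma~\ref{lem:2}}\label{ap:lem2}

Extend $\ket{e_1},\ket{e_2}$ to an orthonormal basis. By definition, the distribution of a Haar-random state is unchanged by any fixed unitary. Reversing the sign of $\ket{e_2}$ negates $z_1\bar z_2$, so its mean is zero. Permuting the basis shows that $\E_H|z_az_b|^2$ is the same for all $a\ne b$. Hence
\begin{equation}
N(N-1)\,\E_H|z_1z_2|^2=\E_H\sum_{a\ne b}|z_a|^2|z_b|^2\le\E_H\Big(\sum_a|z_a|^2\Big)^2=1.
\end{equation}

\section{Proof of Theorem~\ref{thm:exact}}\label{ap:exact}

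We first rederive two well-known moments by invariance (cf.\ Refs.~\cite{HiaiPetz,Wilde}). In any orthonormal basis, let $p_a=|z_a|^2$ and $q=\E_H[p_1p_2]$. The quantities $p_1-p_2$, $2\re(z_1\bar z_2)$, and $2\im(z_1\bar z_2)$ are, up to sign, the expectation values of the three Pauli operators on the span of $\ket{e_1},\ket{e_2}$. These operators are unitarily conjugate, so the three quantities have the same mean square. The squares of the last two add up to $4p_1p_2$. Thus $\E_H(p_1-p_2)^2=2q$, which gives $\E_Hp_1^2=2q$. Squaring $\sum_ap_a=1$ gives $2Nq+N(N-1)q=1$, so
\begin{equation}\label{eq:moments}
q=\frac{1}{N(N+1)},\qquad \E_Hp_1^2=\frac{2}{N(N+1)}.
\end{equation}
For a traceless Hermitian operator $M$ with eigenvalues $\lambda_a$, working in its eigenbasis gives
\begin{equation}\label{eq:traceless}
\E_H\langle\phi|M|\phi\rangle^2=\E_H\Big(\sum_a\lambda_ap_a\Big)^2=q\Big(\sum_a\lambda_a\Big)^2+q\sum_a\lambda_a^2=q\Tr M^2.
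\end{equation}

By Eq.~\eqref{eq:f}, $h=\frac1m\sum_jf_j$ equals $\langle\phi|M|\phi\rangle$ with $M=\ii\,C^\dagger[\sigma,K]C$. This operator is Hermitian and traceless, and $K^2=I$ gives
\begin{equation}
\Tr M^2=2\Tr\sigma^2-2\Tr(\sigma K\sigma K).
\end{equation}
Since $\E_Hh=0$, we have $\Var(\dL_H)=\E_Hh^2/m$, and Eq.~\eqref{eq:exact} follows.

\begin{itemize}
\item[(a)] We have $\Tr\sigma^2\le1$. Also $\Tr(\sigma K\sigma K)\ge0$, because $\sigma$ and $K\sigma K$ are positive semidefinite. Both become equalities if all targets equal $B\ket{v}$, where $\ket{v}$ is an equal superposition of a $+1$ and a $-1$ eigenvector of $K$.

\item[(b)] Write $M=\frac1m\sum_jM_j$, where $M_j=\ii\,C^\dagger[\proj{v_j},K]C$ and the states $\ket{v_j}=B^\dagger\ket{\psi_j}$ are independent and Haar-random. Invariance gives $\E\proj{v_j}=I/N$, so $\E M_j=0$ and the cross terms in $\E\Tr M^2$ vanish. Applying Eq.~\eqref{eq:traceless} to $K$, we find
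\begin{equation}
\E\Tr M^2=\frac2m\Big(1-\E\langle v_1|K|v_1\rangle^2\Big)=\frac2m(1-qN)=\frac{2N}{m(N+1)}.
\end{equation}
Multiplying by $q/m$ gives the claim.

\item[(c)] By part (a), Eq.~\eqref{eq:printedH} holds for all targets exactly when $m^3\le4N/(N-1)$. The right side is $8$ for $N=2$ and lies in $(4,16/3]$ for $N\ge4$. The condition therefore means $m=1$ or $m=N=2$. It is also necessary for Eq.~\eqref{eq:printedA}, which reduces to Eq.~\eqref{eq:printedH} for the Haar ensemble.

Conversely, for $m=1$, Eq.~\eqref{eq:printedA} follows from Theorem~\ref{thm:bp}. For $m=N=2$, let $p_\pm$ be the probabilities of the two eigenvectors of the operator $Y$ in the proof of that theorem. Since $p_++p_-=1$, we have $f_j^2\le(p_+-p_-)^2=1-4p_+p_-$. With $q=1/6$, this gives $\E_Af_j^2\le1/3+4\zeta$. Equation~\eqref{eq:avg} then yields $\Var(\dL_A)\le1/6+2\zeta$, which implies Eq.~\eqref{eq:printedA}.
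\end{itemize}

\section{Sharpness of the error terms}\label{ap:errors}

Let $N\ge4$ and $B=C=I$, and let $K$ be the Pauli $Z$ operator on the first qubit. Take every target to be $\ket{e_1}=\ket{+}^{\otimes n_{data}}$. Lemma~\ref{lem:1} then holds with $\ket{e_2}=K\ket{e_1}$ and $s=1$, and
\begin{equation}
f_j(\phi_\pm)=\pm1\qquad\text{for}\qquad\ket{\phi_\pm}=\frac{\ket{e_1}\mp\ii\ket{e_2}}{\sqrt2}.
\end{equation}

\textbf{The term $\varepsilon$:} Extend $\ket{\phi_+},\ket{\phi_-}$ to an orthonormal basis. Draw $\ket{\phi_+}$ with probability $2/N$, $\ket{\phi_-}$ with probability zero, and each other basis vector with probability $1/N$. Then $\langle\dL_A\rangle=2/N=\varepsilon$, so Eq.~\eqref{eq:meanA} is attained.

\textbf{The term $4\zeta/m$:} Draw $\ket{\phi_+}$ and $\ket{\phi_-}$ with equal probabilities. Then $\Var(\dL_A)=1/m$. Both averages in Eq.~\eqref{eq:zeta} lie in $[0,1/4]$, so $\zeta\le1/4$. Letting $N$ grow shows that the coefficient $4$ in Eq.~\eqref{eq:varA} cannot be lowered.

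\textbf{The choice of basis:} Realize the last ensemble as $U=V_\pm(1\oplus W)$, where $V_\pm$ is a fixed unitary with first column $\ket{\phi_\pm}$ and $W$ is Haar-random in dimension $N-1$. In the computational basis, every entry of the first column of $U$ has modulus $N^{-1/2}$. Given the sign, every other entry is the overlap of a Haar-random state in dimension $N-1$ with a vector of norm at most one. Equation~\eqref{eq:moments}, whose proof works in any dimension at least two, gives $\E|U_{ab}|^4\le2/[N(N-1)]$.

By H\"older's inequality, every fourth-order moment of the entries of $U$ and their conjugates obeys the same bound in modulus. So does every such Haar moment. The two moment tensors thus differ by at most $4/[N(N-1)]$ in each entry, although the variance is $1/m$ for all $N$. If $\zeta$ denoted this entrywise difference, a bound of the form $O(N^{-2})+4\zeta$ would fail even for $m=1$.

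\end{document}
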